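# Statistical and Computational Limits of Pooling in Multilevel Matrix Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multilevel matrix factor model, each group sees the global factor series in its own row and column coordinates. We determine how many groups are needed to recover that series, in a Gaussian model with a $k\times k$ global factor, $T<k^2$ time points and a global share $\rho$ of the variance. The answer has two jumps. For $\rho\gg 1/T$, about $1/\rho$ groups suffice, as if the coordinates were known. For $\rho\ll 1/T$, the required number is $Tk^2(T\rho)^{-\ell}$, where $\ell$ is the least even integer with $T^{\ell-1}>k^2$. Efficient pooling breaks down earlier, at $\rho=T^{-1/2}$. Below that point we give a polynomial-time estimator using $k^2(T\rho^2)^{-r}$ groups, where $r$ is the least integer with $T^r>k^2$, and we prove that all low-degree polynomial estimators fail with fewer. All exponents are exact.

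## 1 Introduction

Matrix time series often come in related groups, such as stock-by-indicator panels from several sectors. Zhang et al. (2025) extend the matrix factor model of Wang et al. (2019) to such data by letting one global factor series drive every group through group-specific loadings. Liu, Lam and Cen (2026) add main effects, and point out that group-wise estimates of the global factor live in different row and column coordinates. They align each group to a reference group by a nearest-Kronecker approximation and then average. Their theory keeps the ranks and the number of groups fixed, and their alignment regression needs at least as many time points as global factors.

The main reason to pool is to recover a factor that is too weak in any single group. We ask how many groups this takes. Let the factor be $k\times k$, observed at $T$ time points, and let it explain a fraction $\rho$ of the variance in each group. Up to factors $T^{o(1)}$, the answer is as follows.

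| Signal | Any estimator | Efficient estimators |
|---|---|---|
| $\rho\gg T^{-1/2}$ | $1/\rho$ | $1/\rho$ |
| $T^{-1}\ll\rho\ll T^{-1/2}$ | $1/\rho$ | $k^2(T\rho^2)^{-r}$ |
| $\rho\ll T^{-1}$ | $Tk^2(T\rho)^{-\ell}$ | $k^2(T\rho^2)^{-r}$ |

In the last column the upper bounds are polynomial-time algorithms, and the lower bounds hold for polynomials of degree up to a power of $T$. The entries $1/\rho$ follow from standard arguments. The other entries are our contribution.

The problem is one of orbit recovery. In fixed dimension and with diverging noise, its sample complexity is set by the degree of the invariants that identify the orbit; see Bandeira et al. (2023), Pumir et al. (2021) and Balanov et al. (2026). Romanov et al. (2021) and Dou et al. (2024) allow growing dimension for cyclic shifts. Chizewer et al. (2026) compare two tensors under orthogonal actions, and Chen et al. (2023) recover $k\times k$ matrices from traces of order two and three when the number of matrices is of order $k^2$. None of these gives the thresholds above, where the group is noncommutative and grows with the data.

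Two steps need new arguments. The first is global recovery from invariants that barely outnumber the parameters. We show that the tangent space of a nearly isometric polynomial map can be estimated from one noisy value of the map (Lemma 4), and that this tangent space determines the factor. The second is the low-degree bound, which must hold although many invariants are observed almost without noise. We reveal these invariants exactly and build a dual certificate that does not depend on their noise level.

Section 2 fixes notation. Section 3 gives the model and the estimators, and Section 4 the assumptions and theorems. Appendices A and B contain the proofs.

## 2 Notations

We write $A'$ for the transpose, $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, $\langle\cdot,\cdot\rangle$ for the entrywise inner product, and $\operatorname{avg}$ for an average. The set $\{1,\dots,T\}$ is $[T]$, and $\mathbb O(k)$ is the orthogonal group. Limits are taken as $T\to\infty$.

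The relation $U\prec V$ means $U\le(\log T)^CV$ outside an event whose probability is smaller than every power of $1/T$. Wick ordering replaces each monomial in independent standard Gaussian variables by the corresponding product of Hermite polynomials. To clip a matrix at $c$ is to replace its singular values above $c$ by $c$.

## 3 Model and Estimation

We observe a reference group $m=0$ and $M$ further groups. For $t\in[T]$ and $m\in[M]$,

$$
X_t^{(0)}=\sqrt{\rho_0}\,G_t+\sqrt{1-\rho_0}\,F_t^{(0)},\qquad X_t^{(m)}=\sqrt\rho\,Q_mG_tJ_m'+\sqrt{1-\rho}\,F_t^{(m)}. \tag{3.1}
$$

All matrices are $k\times k$. The rotations $Q_m,J_m\in\mathbb O(k)$ are unknown, and $\rho,\rho_0$ are known. The target is the global series in the coordinates of the reference group, with risk

$$
\mathcal R(\widehat G)=\sup_{Q_m,J_m}\frac1{Tk^2}\,\mathbb E\sum_{t}\|\widehat G_t-G_t\|_F^2 .
$$

The entries of $G$ will be standard normal, so the zero estimator has risk one.

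**Remark 1.** Model (3.1) isolates the alignment problem in Remark 4 of Liu, Lam and Cen (2026). In their model, take white noise and global loading matrices with orthogonal columns of equal length, and suppose that the local common components have been removed. Multiplying each observation by orthonormal bases of its loading spaces eliminates all main effects and leaves (3.1). Our lower bounds therefore persist when these spaces are unknown.

### 3.1 Windows and trace invariants

The integers $r,\ell,L$ are constants specified in Section 4.1. Form $K=2L+2$ disjoint blocks $B_1,\dots,B_K\subset[T]$ of size $b=\lfloor T/K\rfloor$, arranged in a circle. A *window* $I$ is a run of consecutive blocks, and $B_I$ is their Cartesian product.

Put $A_t=G_t/\sqrt k$ in odd blocks and $A_t=G_t'/\sqrt k$ in even blocks. For $v=(t_1,\dots,t_j)\in B_I$, put $A_v=A_{t_1}\cdots A_{t_j}$. Define $Y_t^{(m)}$ and $Y_v^{(m)}$ from $X^{(m)}$ in the same way. For even $j$, the statistic

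$$
\widehat\Phi_v=\rho^{-j/2}M^{-1}\sum_{m=1}^M\operatorname{tr}Y_v^{(m)}
$$

is invariant under rotations of each group, and $\mathbb E(\widehat\Phi_v\mid G)=\operatorname{tr}A_v$. For a window of length $j$, define

$$
\mathcal T_I:\mathbb R^{k\times k}\to\mathbb R^{B_I},\qquad (\mathcal T_IZ)_v=(k/b^j)^{1/2}\operatorname{tr}(A_vZ).
$$

Let $P_I=P_I(G)$ be the projector onto its range. Inside a longer window, $P_I$ acts as the identity on the other blocks.

### 3.2 Estimation

When $\rho\gg T^{-1/2}$ we use Step 1 alone. Otherwise we use Steps 2–4, which never align two groups with each other.

1. (Pairwise alignment) Average $X_t^{(0)}\otimes X_t^{(m)}$ over one half of the sample. Reshape the leading singular vectors into matrices, and let $\widehat Q_m,\widehat J_m$ be their orthogonal polar factors. On the other half, set $\widehat G_t=(M\sqrt\rho)^{-1}\sum_m\widehat Q_m'X_t^{(m)}\widehat J_m$. Then exchange the halves.

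2. (Short windows) For each window $I$ of length $r$, let $I^+$ consist of the next $r$ blocks. Let $\widehat P_I$ project onto the top $k^2$ left singular vectors of the matrix $(\widehat\Phi_{vw})_{v\in B_I,\,w\in B_{I^+}}$.

3. (Stitching) For each window $I$ of length $L$ or $L+1$, multiply in order the estimated projectors of its subwindows of length $r$. Let $\widehat P_I$ project onto the top $k^2$ left singular vectors of the product.

4. (Projection of the reference group) For these long windows, let $\widehat A_v=\rho_0^{-|I|/2}\sum_w(\widehat P_I)_{vw}Y_w^{(0)}$, clipped at $3^{|I|}$. For $t\in B_i$, let $I$ consist of the $L$ blocks after $B_i$, and set $\widehat A_t=\operatorname{avg}_{v\in B_I}\widehat A_{tv}\widehat A_v'$, clipped at $3$. Undo the scaling and transposition to obtain $\widehat G_t$. At the fewer than $K$ unused times, set $\widehat G_t=0$.

**Remark 2.** The array $(A_v)$ is a matrix product state. Recovering a long range space from overlapping short ones is an idea of Fannes et al. (1992), studied for random states by Lancien and Pérez-García (2022). We need it when the overlap is too short for its products to span $\mathbb R^{k\times k}$.

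## 4 Assumptions and Theoretical Results

### 4.1 Assumptions

**(F1)** (Factors and noise) All entries of $G_t$ and $F_t^{(m)}$ are independent and standard normal.

**(R1)** (Dimensions) We have $k^2=T^{a+o(1)}$ for a fixed non-integer $a>1$.

**(R2)** (Signal strengths) We have $\rho=T^{-x}$ and $\rho_0=T^{-x_0}$, with $x>0$ fixed and $x\notin\{1/2,1\}$. If $x<1$, then $x_0=x$. If $x>1$, then $x_0$ is any fixed number in $(1/2,1)$.

For $x<1$ the reference is thus an ordinary group. For $x>1$ it is one stronger group, which fixes the coordinates but on its own still gives risk tending to one.

Set $r=\lceil a\rceil$ and $\ell=2\lceil(a+1)/2\rceil$, and fix an integer $L\ge\ell$ with $L(1-x_0)>a$. Define

$$
M_{\rm stat}=\begin{cases}\rho^{-1},&x<1,\\ Tk^2(T\rho)^{-\ell},&x>1,\end{cases}\qquad
M_{\rm comp}=\begin{cases}\rho^{-1},&x<1/2,\\ k^2(T\rho^2)^{-r},&x>1/2.\end{cases}
$$

### 4.2 The number of groups needed

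In the three theorems, (F1), (R1) and (R2) hold and $\delta>0$ is an arbitrary constant.

**Theorem 1 (Statistical limit).** *If $M\ge T^\delta M_{\rm stat}$, some estimator has $\mathcal R\to0$. If $M\le T^{-\delta}M_{\rm stat}$, every estimator has $\mathcal R\ge1-o(1)$.*

**Theorem 2 (Polynomial-time estimation).** *If $M=\lceil T^\delta M_{\rm comp}\rceil$, the estimator of Section 3.2 runs in time polynomial in $T$ and has $\mathcal R\to0$.*

**Theorem 3 (Low-degree limit).** *There is $c>0$ such that, if $M\le T^{-\delta}M_{\rm comp}$, every estimator whose entries are polynomials of degree at most $T^c$ in the data has $\mathcal R\ge1-o(1)$.*

As an illustration, take $k=T^{5/4}$. At $x=0.49$, about $T^{0.49}$ groups can be pooled efficiently. At $x=0.51$, about $T^{0.51}$ groups still contain enough information, but low-degree estimators need $T^{2.56}$. The statistical requirement itself jumps from $T^{0.99}$ to $T^{3.54}$ as $x$ moves from $0.99$ to $1.01$.

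**Remark 3.** Theorem 3 is unconditional for polynomial estimators, in the framework of Schramm and Wein (2022). For general polynomial-time algorithms it is evidence of hardness, not a proof. The exponent in the running time of Theorem 2 depends on $a$ and $x_0$ and can be large. We do not treat serial dependence, non-orthogonal loadings, $T\ge k^2$, or the boundary values of $a$ and $x$.

## Appendix A. Proof of Theorems

We use the following standard facts, for matrices of size polynomial in $T$.

- **Matrix Bernstein** (Tropp, 2012). For independent $Z_i$ with $\|Z_i\|\le R$, we have $\|\sum(Z_i-\mathbb EZ_i)\|\prec R+\|\sum\mathbb EZ_iZ_i'\|^{1/2}+\|\sum\mathbb EZ_i'Z_i\|^{1/2}$. We apply it after truncating outside the exceptional events of $\prec$, which changes moments by less than any power of $1/T$.
- **Iterated Khintchine** (Haagerup and Pisier, 1993). For independent standard normal $g_i,h_j$, the norm of $\sum g_ih_jZ_{ij}$ is $\prec$ the largest norm of the four matrices obtained by appending each of $i,j$ to the row index or the column index.
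- **Gaussian polynomials** (Janson, 1997). For a vector-valued polynomial of bounded degree, every fixed $L^p$ norm of it and of its gradient is at most a constant times its $L^2$ norm.

In upper bounds we discard surplus groups, and we take $Q_m=J_m=I$ when studying invariant statistics. In lower bounds the rotations are independent and Haar distributed. Lemmas 1–5 are in Appendix B.

### Proof of Theorem 1

*Lower bound for $x<1$.* Even with known rotations, the Bayes risk is $\{1+\rho_0/(1-\rho_0)+M\rho/(1-\rho)\}^{-1}\to1$.

*Lower bound for $x>1$.* We use the covering method of Yang and Barron (1999). Let $\mathcal H_j$ be an orthonormal basis of the rotation-invariant part of the $j$th Hermite chaos. By the first fundamental theorem for $\mathbb O(k)$, invariant polynomials are spanned by products of traces $\operatorname{tr}(G_{t_1}G_{t_2}'\cdots G_{t_{2i}}')$. Hence $|\mathcal H_j|\le(2T)^j$, and $\mathcal H_j$ is empty for odd $j$.

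Mehler's formula, averaged over rotations, gives the density of $X^{(1)}$ given $G$ with respect to the standard Gaussian law:

$$
f_G(X)=\sum_{j\ge0}\rho^{j/2}\sum_{h\in\mathcal H_j}h(G)h(X).
$$

Let $f_G^<$ keep the terms with $j<\ell$. Under the product Gaussian law of $(G,X)$, we have $\mathbb E(f_G-f_G^<)^2=O((T\rho)^\ell)$ and $\mathbb E(f_G^<-1)^2=O((T\rho)^2)$. As $f_G^<$ has bounded degree,

$$
\mathbb E(1/2-f_G^<)_+^2\le C\,\mathbb E(f_G^<-1)^\ell=O((T\rho)^\ell).
$$

Let $S$ record the numbers $h(G)$ of degree below $\ell$, rounded to multiples of $(T\rho)^\ell$. Its entropy $H(S)$ is $O(T^{\ell-2}\log T)$. Let $q_S$ be the maximum of $1/2$ and the version of $f_G^<$ with rounded coefficients. Then $\mathbb E(f_G-q_S)^2=O((T\rho)^\ell)$.

The inequalities $\log z\le z-1$ and $z\log z-z+1\le(z-1)^2$ show that the Kullback–Leibler divergence from $f_G$ to the normalized $q_S$ is at most $\int(f_G-q_S)^2/q_S$. The groups are independent given $G$, so the mutual information satisfies

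$$
\mathcal I(G;X^{(0)},\dots,X^{(M)})\le O(\rho_0Tk^2)+H(S)+O(M(T\rho)^\ell)=o(Tk^2),
$$

where we used $\ell-2<a+1$. The Gaussian rate–distortion bound $\mathcal R\ge\exp\{-2\mathcal I/(Tk^2)\}$ completes this case.

*Upper bound for $x<1$.* Least squares over a finite class of Gaussian means has squared error at most a constant times the best approximation error plus the logarithm of the class size. Apply this to groups $1,\dots,M$, using a polynomially fine net of the rotations and of the series with $\|G_t\|\le3\sqrt k$. The logarithm of the size is $O((T+M)k^2\log T)$.

The fitted series is therefore within mean squared distance $O(\{(M\rho)^{-1}+(T\rho)^{-1}\}\log T)$ per entry of some rotation of $G$. Now fit a rotation of it to the reference group by least squares. This adds $O(\log T/(T\rho))=o(1)$ to the error.

*Upper bound for $x>1$.* Draw $G^*$ from the posterior of $G$ given groups $1,\dots,M$, computed under Haar rotations. This is an invariant procedure, and $G^*$ is again standard Gaussian. We apply Step 4 with $\widehat P_I=P_I^*:=P_I(G^*)$.

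*Step (i): reduction to a Gaussian observation.* Fix a window of length $\ell$ and number its blocks $1,\dots,\ell$. Let $g\in\mathbb R^d$, with $d=\ell bk^2$, collect the entries of $G$ in it. Write $Y_t^{(m)}=\sqrt\rho A_t+\sqrt{1-\rho}\,N_t^{(m)}$. For $w=(s,t,v)$ we have $\widehat\Phi=V+\zeta_2+\zeta_1$, where

$$
\begin{aligned}
V_w&=\rho^{1-\ell/2}\operatorname{avg}_m\operatorname{tr}(A_sA_tY_v^{(m)}),\\
\zeta_{2,w}&=\rho^{(1-\ell)/2}\sqrt{1-\rho}\,\operatorname{avg}_m\operatorname{tr}(A_sN_t^{(m)}Y_v^{(m)}),\\
\zeta_{1,w}&=\rho^{-\ell/2}\sqrt{1-\rho}\,\operatorname{avg}_m\operatorname{tr}(N_s^{(m)}Y_t^{(m)}Y_v^{(m)}).
\end{aligned}
$$

Given everything except the noise in block 1, $\zeta_1$ is centered Gaussian with covariance $(1-\rho)(M\rho^\ell)^{-1}I_b\otimes\bar\Gamma$. Here $\bar\Gamma$ is the average over $m$ of the Gram matrices of $k^{-1/2}Y_{tv}^{(m)}$, and it is observable.

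By Lemma 1(b), each of these Gram matrices has norm $\prec b^{\ell-1}/k^2\le M$. By Lemma 1(c) and $T\rho<1$, their mean given $G$ has norm $\prec1$. Bernstein's inequality gives $\|\bar\Gamma\|\prec1$. With probability tending to one, we can therefore add Gaussian noise that raises the covariance of $\zeta_1$ to exactly $\tau^2I$, where $\tau^2=T^{\delta/2}/(M\rho^\ell)$.

Let $\omega$ consist of $g$ and the noise in blocks $3,\dots,\ell$. Given $\omega$, the vector $\zeta_2$ is centered Gaussian, with a covariance $\Delta$ that is polynomial in $\omega$. The preceding argument, applied to the products $Y_v^{(m)}A_s$, gives $\|\Delta\|\prec\rho/(M\rho^\ell)$. The only change is that a run of length $j$ containing block 1 contributes $\rho^{j-1}(1+b^j/k^2)=O(1)$ in Lemma 1(c).

Up to an event of vanishing probability, we thus observe $y_0$ with $y_0\mid\omega\sim N(V,\tau^2I+\Delta)$. Writing $\Phi_w=\operatorname{tr}A_w$, we have

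$$
\mathbb E\|V-\Phi\|^2\le\tau^2\rho^2b^\ell,\qquad \mathbb E\|\Delta\|_F^2\le\tau^4\rho^2b^\ell,\qquad \rho^2b^\ell\le T^{\ell-2}=o(d). \tag{A.1}
$$

The first bound holds because the traces in $V_w$ have second moment one and are independent given $G$.

*Step (ii): the tangent space.* Multiply $y_0$ and $\Phi$ by $kb^{-(\ell-1)/2}$. The noise level becomes $\sigma_0^2=\tau^2k^2/b^{\ell-1}=O(T^{-\delta/2})$. The Jacobian of $\Phi$ is $\mathcal J=(\mathcal J_1,\dots,\mathcal J_\ell)$. Up to reordering, $\mathcal J_i=I_b\otimes\mathcal T$, with $\mathcal T$ built from the other $\ell-1$ blocks in cyclic order. Since $\ell-1>a$, Lemma 1(b) gives $\mathcal J_i'\mathcal J_i=I+o(1)$ in spectral norm, in every $L^p$.

Put $\Pi_i=\mathcal J_i\mathcal J_i'$. Its $(w,\tilde w)$ entry is $1\{w_i=\tilde w_i\}kb^{1-\ell}\langle A_v,A_{\tilde v}\rangle$, where $v,\tilde v$ are the remaining letters. The second moment of $\langle A_v,A_{\tilde v}\rangle$ is $O(k^2)$ if $v=\tilde v$. Otherwise it is $O(1)$, as one sees by integrating the two independent matrices at a position where the words differ.

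For $i\ne j$, only pairs $w,\tilde w$ agreeing at both $i$ and $j$ contribute to $\operatorname{tr}(\Pi_i\Pi_j)$ or to $\operatorname{tr}(\Pi_i\Pi_j^*)$. By Cauchy–Schwarz, both traces have expectation at most

$$
Ck^2b^{2-2\ell}(b^\ell k^2+b^{2\ell-2})=o(d). \tag{A.2}
$$

Hence $\mathbb E\|\mathcal J'\mathcal J-I\|_F^2=o(d)$. The map $\Phi$ is multilinear and so harmonic. By (A.1) and Lemma 4, some estimator $\widehat\Pi$ of $\Pi=\sum_i\Pi_i$ has $\|\widehat\Pi-\Pi\|_F^2=o_P(d)$.

*Step (iii): from the tangent space to the factor.* The pairs $(G,\widehat\Pi)$ and $(G^*,\widehat\Pi)$ have the same law. Therefore $\|\Pi-\Pi^*\|_F^2=o_P(d)$, and $\operatorname{tr}(\Pi\Pi^*)=d+o_P(d)$. By (A.2) only the $\ell$ terms $\operatorname{tr}(\Pi_i\Pi_i^*)$ matter. Each is at most $bk^2\{1+o_P(1)\}$, so each attains this bound. Taking $i=1$, we obtain for every window $W$ of length $\ell-1$

$$
\|(I-P_W^*)\mathcal T_W\|_F=o_P(k).
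$$

For a long window $I$ containing $W$, the bound $\|A_t\|\le3$ gives $\|(I-P_W^*)\mathcal T_I\|_F\le3^{|I|}\|(I-P_W^*)\mathcal T_W\|_F$. By Lemma 2 applied to $G^*$, the ordered product of the $P_W^*$ equals $P_I^*+o_P(1)$. Telescoping yields $\|(I-P_I^*)\mathcal T_I\|_F=o_P(k)$, and Lemma 3 finishes the proof. $\square$

### Proof of Theorem 2

Let $x<1/2$. The matrix $X_t^{(0)}\otimes X_t^{(m)}$ has norm $\prec k$ and mean $\rho\operatorname{vec}(Q_m)\operatorname{vec}(J_m)'$, whose norm is $\rho k$. Its average deviates from the mean by $\prec k/\sqrt T$. By Wedin's theorem, up to a common sign,

$$
\|\widehat Q_m-Q_m\|_F^2+\|\widehat J_m-J_m\|_F^2\prec k/(T\rho^2).
$$

These estimates are independent of the other half of the sample. The risk is therefore $o(1)+O(1/(M\rho))\to0$.

Let $x>1/2$. Given $G$, the matrix in Step 2 has mean $H=(\operatorname{tr}A_vA_w)_{v,w}$. By Lemma 1(b), $H$ has the same range as $\mathcal T_I$, and its $k^2$ nonzero singular values are $\{1+o(1)\}b^r/k$.

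Put $H_m=(\operatorname{tr}Y_v^{(m)}Y_w^{(m)})_{v,w}$. Lemma 1(b) also applies to $Y^{(m)}$, which has the same law as $A$. It gives $\|H_m\|\prec b^r/k$ and, outside an exceptional event, $H_mH_m'\preceq2b^r\Gamma_I(Y^{(m)})$. For $j\le r$ we have $\rho^j(1+b^j/k^2)=O(1)$, because $r-1<a$ and $\rho^r\le1/T$. Lemma 1(c) then gives $\|\mathbb E(H_mH_m'\mid G)\|\prec b^r$, and likewise for $H_m'H_m$. By Bernstein's inequality,

$$
\frac{k}{b^r}\,\big\|\rho^{-r}\operatorname{avg}_mH_m-H\big\|\prec\Big\{\frac{k^2}{M(T\rho^2)^r}\Big\}^{1/2}+\frac1{M\rho^r}.
$$

The first term is at most $T^{-\delta/2}$. The second is at most $T^{-\delta}(T\rho)^r/k^2\le T^{-\delta}$, since $r/2<a$.

Thus the projectors of Step 2 are consistent in spectral norm. By Lemma 2, so are those of Step 3, and Lemma 3 gives $\mathcal R\to0$. All matrices involved have size polynomial in $T$. $\square$

### Proof of Theorem 3

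The case $x<1/2$ follows from Theorem 1, so let $x>1/2$. Let $D\ge2$ bound the degree. We use a dual certificate, as in Sohn and Wein (2025), together with the invariant viewpoint of Kunisky et al. (2024).

*Step (i): the certificate.* Rescale the data to have unit noise variance, and put $s=\rho/(1-\rho)$ and $s_0=\rho_0/(1-\rho_0)$. Let $Z,\Lambda_0,\dots,\Lambda_M$ be formal arrays of the same size as $G$. With the cumulants $\kappa_j$ of Lemma 5, set

$$
\Theta_0=\sqrt{s_0}\,\langle\Lambda_0,G\rangle+\sum_{m=1}^M\sum_{j\le D}\frac{s^{j/2}}{j!}\kappa_j(\Lambda_m,G).
$$

Suppose that a polynomial $u(G,\Lambda,Z)$, linear in $Z$, satisfies

$$
\mathbb E_G\big[(u-\langle Z,G\rangle)e^{\Theta_0}\big]=0\quad\text{up to degree }D\text{ in }\Lambda. \tag{A.3}
$$

Let $U$ be $u(G,F,Z)$, Wick ordered in $F$. Integrating over the noise and the rotations shows that $\mathbb E[Ue^{\langle\Lambda,X\rangle-\|\Lambda\|^2/2}]=\mathbb E_G[ue^{\Theta_0}]$ up to degree $D$. Hence $U$ and $\langle Z,G\rangle$ have the same projection onto polynomials of degree at most $D$ in the data.

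Treating $Z$ as an independent standard Gaussian array sums this statement over the entries of $G$. So every such estimator has risk at least $1-\mathbb EU^2/(Tk^2)$, and it suffices to find $u$ with $\mathbb EU^2=o(Tk^2)$.

*Step (ii): revealing the short traces.* For a word $w\in[T]^j$ of even length, let $\xi_w(G)=k^{-j/2}\operatorname{tr}(G_{w_1}G_{w_2}'\cdots G_{w_j}')$. Call $w$ *short* if $j<2r$. Introduce formal variables $\lambda_w$ of degree $j$, identified under the $j$ dihedral symmetries of the trace.

Form $\Theta$ from $\Theta_0$ by replacing all cumulants of order below $2r$ with $\sum_{w\text{ short}}\lambda_w\xi_w(G)/|w|$. The removed cumulants are polynomials in short traces, with equal degrees in $\Lambda$ and $G$. It is therefore enough to prove (A.3) with $\Theta$ in place of $\Theta_0$, up to total degree $D$, for a $u$ that does not involve $\lambda$. Write $[\![f]\!]=\mathbb E_G(fe^\Theta)/\mathbb E_Ge^\Theta$, as a formal series.

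*Step (iii): shapes.* A *shape* is a set of $j\le D+1$ positions, with a perfect matching, divided into $q$ units of three kinds.

- A *short cycle* contributes $\lambda_w$.
- A *long piece* has $j_i\ge2r$ positions and a trace pattern $\beta$, as in Lemma 5. It contributes $s^{j_i/2}\sum_m\xi_\beta(\Lambda_m)$.
- A *reference cycle* contributes $\xi_w(\sqrt{s_0}\Lambda_0)$. Exactly one position in one reference cycle carries $Z$ instead of $\sqrt{s_0}\Lambda_0$.

The value of the shape is $k^{2-q}$ times the product of these contributions, summed over all time labels that agree on matched positions.

Wick's formula produces shapes with the correct power of $k$. To see this, view a pairing of the $G$-factors of several traces as a ribbon graph whose vertices are the traces. Factors paired with $\langle\Lambda_0,G\rangle$ or $\langle Z,G\rangle$ are marks on its faces. Each edge gives $1/k$, each unmarked face gives $k$, and each marked face becomes a reference cycle.

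Consider a diagram formed from $h_0$ objects, each a single trace or a cumulant term. Suppose that it is connected when each object is regarded as one point, and that it has $f$ marked faces. If it has $h_0+z$ traces of $G$, its ribbon graph has at most $1+z$ components, and Lemma 5 supplies a factor $k^{-z}$. Euler's inequality bounds the total exponent of $k$ by

$$
2(1+z)-(h_0+z)-f-z=2-h_0-f. \tag{A.4}
$$

Division by $\mathbb E_Ge^\Theta$ removes the components not attached to the observable. So $[\![\langle Z,G\rangle]\!]$ is a combination of shapes, in which the absolute coefficients of those with $j$ positions sum to at most $D^{Cj}$.

Let $j'$ count the positions outside short cycles. On formal combinations of shapes we use the $\ell^1$ norm with weight $W^{-(j+j'+q)}$, where $W=D^{C_1}\le k$. For a large constant $C_1$, the series $[\![\langle Z,G\rangle]\!]$ has norm at most one.

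*Step (iv): eliminating $\lambda$.* For a shape $\mathfrak s$, let $\mathfrak s^G$ be its value with each $\lambda_w$ replaced by $\xi_w(G)$, Wick ordered in $G$. Call these traces *test cycles*. Then $[\![\mathfrak s^G]\!]$ is a sum over diagrams in which no two test factors are paired and every component contains a test cycle.

Each diagram gives a new shape, in which the test cycles are replaced by new units. Its matching is obtained by following the old matching and the new pairs alternately. No closed loop arises, since test factors are never paired together. Thus no factor of $T$ appears.

Consider one component, with $h$ test cycles and $q_1\ge1$ new units. It increases $j$ and $j'$ by amounts $\Delta j,\Delta j'\ge0$. By (A.4), its coefficient relative to the normalization of the new shape carries $k^{-\gamma}$ with $\gamma\ge2(h-1)$. In the weighted norm it therefore carries at most $W^{-i}$, where

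$$
i=\gamma+\Delta j+\Delta j'+q_1-h\ \ge\ (h-1)+(q_1-1)+\Delta j+\Delta j'.
$$

Test cycles have fewer than $2r$ positions, so the component has $O(i+1)$ positions. Hence the components with a given $i$ that contain a given test cycle number at most $D^{C(i+1)}$, even when counted with the constants from Lemma 5.

If $i=0$, one test cycle is paired with one short cycle of the same length by a dihedral symmetry. These $|w|$ terms add up to exactly $\lambda_w$.

The sum over diagrams factorizes over components, and the degree never decreases. After dropping degrees above $D$, the map $\mathfrak s\mapsto[\![\mathfrak s^G]\!]$ is therefore $\mathrm{Id}+\mathcal N$ with

$$
\|\mathcal N\|\le\Big(1+\sum_{i\ge1}D^{2Ci}W^{-i}\Big)^D-1\le\frac12
$$

for large $C_1$. Write $(\mathrm{Id}+\mathcal N)^{-1}[\![\langle Z,G\rangle]\!]=\sum u_{\mathfrak s}\mathfrak s$. Then $u=\sum u_{\mathfrak s}\mathfrak s^G$ is free of $\lambda$ and satisfies (A.3), and $\sum|u_{\mathfrak s}|W^{-3j}\le2$.

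*Step (v): size of the certificate.* A Wick-ordered polynomial of degree $j$ has $L^2$ norm at most $\sqrt{j!}$ times the Euclidean norm of its coefficient tensor. Every normalized trace pattern has a tensor of norm one. The time labels contribute $T^{j/4}$, and each sum over groups contributes $\sqrt M$.

Let $\mathfrak s$ have $j_0$ positions carrying $\Lambda_0$. After division by $k\sqrt T$, its contribution to $U$ has norm at most $|u_{\mathfrak s}|\sqrt{j!}$ times

$$
T^{-1/4}\,(Ts_0^2)^{j_0/4}\prod_{\rm short}\frac{T^{j_i/4}}k\ \prod_{\rm long}\frac{\sqrt M\,(Ts^2)^{j_i/4}}k .
$$

The reference factor is small because $x_0>1/2$. A short cycle has $j_i\le2r-2<2a$, so its factor is a negative power of $T$. By the assumption on $M$, a long piece contributes at most $2^{j_i}T^{-\delta/2}(T\rho^2)^{(j_i-2r)/4}$.

The display is thus at most $T^{-\eta j}$ for a constant $\eta>0$. It follows that

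$$
\frac{(\mathbb EU^2)^{1/2}}{k\sqrt T}\le2\max_{j\ge1}\big(W^3\sqrt{D+1}\,T^{-\eta}\big)^j\to0
$$

whenever $D\le T^c$ with $c$ small enough. $\square$

## Appendix B. Auxiliary Results and Proofs

For a window $I$ of length $j$, put $\varepsilon_j=k^2/b^j$ and $C_I=\operatorname{avg}_v\operatorname{vec}(A_v)\operatorname{vec}(A_v)'$. Let $\Gamma_I(A)$ be the Gram matrix with entries $\langle A_v,A_w\rangle/k$.

**Lemma 1 (Products along a window).**

*(a) Outside an exceptional event, $\|A_t\|\le3$ for all $t$. The matrices $\operatorname{avg}A_vA_v'-I$, $\operatorname{avg}A_v'A_v-I$ and $\operatorname{avg}A_v\otimes A_v-k^{-1}\operatorname{vec}(I)\operatorname{vec}(I)'$ have norm $\prec T^{-1/2}$.*

*(b) We have $\|kC_I-I\|\prec T^{-1/2}+\varepsilon_j^{1/2}+\varepsilon_j$. Consequently $\|\Gamma_I(A)\|\prec1+b^j/k^2$, and $\mathcal T_I'\mathcal T_I=I+o(1)$ when $j>a$.*

*(c) Let $Y_t=\sqrt{\rho_i}A_t+\sqrt{1-\rho_i}\,N_t$ in block $i$, where $N$ is an independent copy of $A$. Then*

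$$
\mathbb E\{\Gamma_I(Y)\mid G\}=\sum_{S\subseteq I}\ \prod_{i\in S}\rho_i\prod_{i\notin S}(1-\rho_i)\ \bigotimes_{R}\Gamma_R(A),
$$

*where $R$ ranges over the maximal runs in $S$, and each term acts as the identity on the blocks outside $S$.*

**Proof.** For one block, (a) follows from the Gaussian norm bound and Bernstein's inequality. Longer windows follow by composition.

For (b), start from $C=\operatorname{vec}(I)\operatorname{vec}(I)'$, for which $k\|C\|=\varepsilon_0$. Adding a block on the left replaces $C$ by $\operatorname{avg}_t(I\otimes A_t)C(I\otimes A_t)'$. Given the other blocks, the summands are independent and positive semidefinite, with norm at most $9\|C\|$ and mean $k^{-1}(\operatorname{avg}A_v'A_v)\otimes I$. Their average deviates from the mean by $\prec\{\|C\|/(kb)\}^{1/2}+\|C\|/b$. Induction and (a) prove the first bound. For the rest, $\mathcal T_I'\mathcal T_I$ has the eigenvalues of $kC_I$, and $\Gamma_I(A)$ has the nonzero eigenvalues of $kC_I/\varepsilon_j$.

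For (c), expand both products and use $\mathbb E(N_s'BN_t)=1\{s=t\}\,k^{-1}\operatorname{tr}(B)I$ block by block. $\square$

**Lemma 2 (Stitching).** *Let $j>a$ be an integer and let $I$ be a window of length at least $j$. The ordered product of the projectors of its subwindows of length $j$ equals $P_I+o_P(1)$ in spectral norm.*

**Proof.** It suffices to treat $|I|=j+1$ for every $j>a$. Indeed, since projectors are idempotent, this replaces the product over subwindows of length $j$ by the product over subwindows of length $j+1$, and we iterate.

Write a word as $(s,v,t)$, where $v$ has length $j-1\ge1$. Define

$$
(\mathcal UZ)_{svt}=(k/b^j)^{1/2}\operatorname{tr}(A_sA_vZ_t),\qquad(\mathcal VY)_{svt}=(k/b^j)^{1/2}\operatorname{tr}(A_vA_tY_s).
$$

By Lemma 1(b), the two projectors are $\mathcal U\mathcal U'+o(1)$ and $\mathcal V\mathcal V'+o(1)$. Also $\mathcal T_I=\mathcal U\alpha=\mathcal V\beta$, where $(\alpha Z)_t=b^{-1/2}A_tZ$ and $(\beta Z)_s=b^{-1/2}ZA_s$. It is thus enough to show $\mathcal U'\mathcal V=\alpha\beta'+o_P(1)$.

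With $C=\operatorname{avg}_v\operatorname{vec}(A_v')\operatorname{vec}(A_v')'$, we have

$$
\langle\mathcal UZ,\mathcal VY\rangle=\frac kb\sum_{s,t}\operatorname{vec}(Z_tA_s)'\,C\operatorname{vec}(A_tY_s).
$$

Replacing $C$ by $I/k$ gives exactly $\langle\alpha'Z,\beta'Y\rangle$. Given $E=C-I/k$, the remainder is bilinear in the independent Gaussian entries of $(A_s)$ and $(A_t)$. Its four matrices in the iterated Khintchine inequality are bounded by Lemma 1 as follows.

- With the indices of $A_s$ on the side of $Z$ and those of $A_t$ on the side of $Y$, the norm is $k\|E\|/b\prec b^{-1}+\varepsilon_j$.
- With the opposite assignment, it is $\|\operatorname{avg}A_v\otimes A_v-k^{-1}\operatorname{vec}(I)\operatorname{vec}(I)'\|\prec T^{-1/2}$.
- With both on one side, its square is $k/b$ times the norm of a partial trace of $E^2\preceq2\|C\|C+2I/k^2$. This is $\prec b^{-1}+\varepsilon_j$.

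All these bounds are negative powers of $T$. $\square$

**Lemma 3 (Projection of the reference group).** *For each window $I$ of length $L$ or $L+1$, let $\widehat P_I$ be a projector of rank at most $k^2$ with $\|(I-\widehat P_I)\mathcal T_I\|_F=o_P(k)$. Suppose that $F^{(0)}$ is independent of $G$ and these projectors. Then Step 4 has $\mathcal R\to0$.*

**Proof.** Let $j=|I|$, and consider $k^{-1}\operatorname{avg}_v\|\widehat A_v-A_v\|_F^2$ before clipping. The array $\rho_0^{-j/2}Y_v^{(0)}$ has conditional mean $A_v$, so the squared bias is $k^{-2}\|(I-\widehat P_I)\mathcal T_I\|_F^2=o_P(1)$. By Lemma 1 and the bound on the rank, the conditional variance is

$$
\prec\frac{k^2}{b^j}\sum_{S\subsetneq I}\rho_0^{-(j-|S|)}\prod_R\big(1+b^{|R|}/k^2\big).
$$

If some run is longer than $a$, the product is $O(b^{|S|}/k^2)$ and the term is $O(1/(b\rho_0))$. Otherwise the term is $O(k^2/(b\rho_0)^j)$. Both are negative powers of $T$, by the choice of $L$.

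Clipping does not increase these errors when all $\|A_t\|\le3$. Since $\operatorname{avg}_vA_{tv}A_v'=A_t\{I+o_P(1)\}$, the loss tends to zero in probability. The final clipping makes it uniformly integrable. $\square$

The next lemma does not depend on the factor model. That the Jacobian of a good denoiser reflects a tangent space is a familiar idea in manifold learning (Rifai et al., 2011). The link between dimension and estimation error used in its first step appears in Wu and Verdú (2011). Here the dimension diverges and no injectivity is assumed.

**Lemma 4 (Tangent spaces are estimable).** *Let $\omega$ be a standard Gaussian vector with subvector $g\in\mathbb R^d$. Let $\Phi(g)$, $V(\omega)$ and $\Delta(\omega)\succeq0$ be polynomials of bounded degree, with $\Phi$ harmonic. Write $\mathcal J=\nabla\Phi$ and $\Pi=\mathcal J\mathcal J'$. Suppose that $\sigma_0\to0$ and*

$$
\mathbb E\|\mathcal J\|^4=O(1),\quad\mathbb E\|\mathcal J'\mathcal J-I\|_F^2=o(d),\quad\mathbb E\|V-\Phi\|^2=o(\sigma_0^2d),\quad\mathbb E\|\Delta\|_F^2=o(\sigma_0^4d).
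$$

*Then from $y_0\mid\omega\sim N(V,\sigma_0^2I+\Delta)$ one can construct $\widehat\Pi$ with $\mathbb E\|\widehat\Pi-\Pi\|_F^2=o(d)$.*

**Proof.** For $\sigma\ge\sigma_0$, add noise to obtain $y\mid\omega\sim N(V,S)$ with $S=\sigma^2I+\Delta$. Put

$$
z=\sigma S^{-1}(y-V),\qquad e=z-\mathbb E(z\mid y),\qquad\Psi=\mathbb E(ee'\mid y).
$$

Given $\omega$, the vector $z$ is centered Gaussian with covariance at most $I$.

*Choice of $\sigma$.* Let $\tilde g$ be a copy of $g$ with coordinatewise correlation $1-\sigma_0^2$. Then $\mathcal I(g;\tilde g)\le d\log(1/\sigma_0)$, and $\mathbb E\|\Phi(g)-\Phi(\tilde g)\|^2\le2\sigma_0^2\,\mathbb E\|\mathcal J\|_F^2$. Comparing the law of $y_0$ given $\omega$ with $N(\Phi(\tilde g),\sigma_0^2I)$ gives

$$
\mathcal I(\omega;y_0)\le d\log\frac1{\sigma_0}+\frac{\mathbb E\|V-\Phi(\tilde g)\|^2}{2\sigma_0^2}+\frac{\mathbb E\|\Delta\|_F^2}{4\sigma_0^4}=d\log\frac1{\sigma_0}+O(d).
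$$

By de Bruijn's identity, the derivative of $\mathcal I(\omega;y)$ in $\log\sigma$ is $-\mathbb E\|e\|^2$. Integrating from $\sigma_0$ to $1/\log(1/\sigma_0)$, we find $\sigma\to0$ with

$$
\mathbb E\operatorname{tr}\Psi=\mathbb E\|e\|^2\le d+o(d). \tag{B.1}
$$

*Integration by parts in $g$.* Let $u=\nabla_g\log p(y\mid\omega)$. Differentiating in $g_i$ at fixed $y$ gives

$$
\sigma\partial_ie=-\sigma^2S^{-1}\partial_iV-\sigma S^{-1}(\partial_i\Delta)z,\qquad
\sigma u_i=(\partial_iV)'z+\frac{z'(\partial_i\Delta)z-\mathbb E\{z'(\partial_i\Delta)z\mid\omega\}}{2\sigma}.
$$

We have $\|I-\sigma^2S^{-1}\|_F\le\|\Delta\|_F/\sigma^2$, and the assumed bounds on $V-\Phi$ and $\Delta$ extend to their gradients. Hence $\sigma\nabla_ge=-\mathcal J+R_1$ and $\sigma u=\mathcal J'z+R_2$, where $\|R_1\|_F$ is $o(\sqrt d)$ in $L^2$ and $\|R_2\|$ is $o(\sqrt d)$ in $L^4$.

Let $B$ be a matrix with $\|B\|\le1$ that is independent of $\omega$ given $y$. Put $h=\sigma\mathcal J'Be$. The posterior score of $g$ is $u-g$, so $\mathbb E\operatorname{div}_gh=\mathbb E\langle h,g-u\rangle$. Since $\Phi$ is harmonic, $\operatorname{div}_gh=\operatorname{tr}(\mathcal J'B\,\sigma\nabla_ge)$. Also $\mathbb E\langle h,g\rangle=O(\sigma d)$. Using (B.1) and Hölder's inequality on the remainders, we obtain

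$$
\mathbb E\operatorname{tr}(B\Pi)=\mathbb E\langle Be,\Pi z\rangle+o(d). \tag{B.2}
$$

*Integration by parts in $y$.* Let $P$ be the spectral projector of $\Pi$ for $[1/2,\infty)$, so that $\mathbb E\|\Pi-P\|_F^2=o(d)$. Taking $B=I$ in (B.2) gives $\mathbb E\langle e,Pz\rangle=d+o(d)$.

Differentiating $\mathbb E(z\mid y)$ shows that $\sigma\nabla_ye=\Psi+\sigma^2\{S^{-1}-\mathbb E(S^{-1}\mid y)\}$. Stein's identity, applied given $\omega$, then yields $\mathbb E\langle e,Pz\rangle=\mathbb E\operatorname{tr}(P\Psi)+o(d)$. Together with (B.1), this gives

$$
\mathbb E\operatorname{tr}\{(I-P)\Psi\}=o(d). \tag{B.3}
$$

*Conclusion.* Draw $\omega^\dagger$ from the posterior given $y$, and let $P^\dagger$ be its projector. By conditional independence, $\mathbb E\|(I-P^\dagger)e\|^2=\mathbb E\operatorname{tr}\{(I-P^\dagger)\Psi\}$, which is $o(d)$ by (B.3). Taking $B=I-P^\dagger$ in (B.2) now gives $\mathbb E\operatorname{tr}\{(I-P^\dagger)P\}=o(d)$. By symmetry, $\mathbb E\|P-P^\dagger\|_F^2=o(d)$. Set $\widehat\Pi=P^\dagger$. $\square$

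A *trace pattern* on $[j]$ is a pair $\beta$ of perfect matchings. Given labels $t\in[T]^j$, let $\xi_\beta(G)$ be $k^{-j/2}$ times the contraction of $G_{t_1},\dots,G_{t_j}$ that joins row indices by the first matching and column indices by the second. It is a product of normalized traces, whose number we denote by $\#\beta$. The last lemma is a version, uniform in $j$, of the connected Weingarten expansion of Collins (2003) and Collins and Śniady (2006).

**Lemma 5 (Cumulants under Haar rotations).** *Let $\kappa_j(\Lambda,G)$ be the $j$th cumulant of $\sum_t\langle\Lambda_t,QG_tJ'\rangle$, for independent Haar $Q,J$. It vanishes for odd $j$. For even $j$ with $j^2\le k$,*

$$
\kappa_j=\sum_{t\in[T]^j}\sum_{\beta,\tilde\beta}c(\beta,\tilde\beta)\,\xi_\beta(\Lambda)\,\xi_{\tilde\beta}(G),\qquad|c(\beta,\tilde\beta)|\le4\,(j^2/k)^{\#\tilde\beta-1}.
$$

**Proof.** Odd cumulants vanish by symmetry. For two matchings, let $d(\pi,\tilde\pi)$ be $j/2$ minus the number of cycles in their union, and put $\mathsf W_{\pi\tilde\pi}=k^{-d(\pi,\tilde\pi)}$. The orthogonal Weingarten formula says that the $j$th moment has the displayed form, with coefficient equal to the product of the entries of $\mathsf W^{-1}$ for the row matchings and for the column matchings.

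We have $\sum_{\tilde\pi}z^{d(\pi,\tilde\pi)}=\prod_{i<j/2}(1+2iz)<3/2$ for $z\le j^{-2}$. Thus $\mathsf W^{-1}=\sum_h(I-\mathsf W)^h$ converges. It is a signed sum over chains of successively distinct matchings, each weighted by $k$ to the minus its total length.

Fix a partition of $[j]$. The restriction of $\mathsf W$ to matchings that refine it is the tensor product of the matrices for its blocks. So the product of moments over the blocks is the same sum, restricted to chains that refine the partition. By Möbius inversion, the cumulant keeps exactly those pairs of a row chain and a column chain whose matchings together connect $[j]$.

One step of length $d$ reduces the number of components by at most $d$. Starting from $\tilde\beta$, connectivity therefore requires total length $n\ge\#\tilde\beta-1$. For such $n$ we have $k^{-n}\le(j^2/k)^{\#\tilde\beta-1}j^{-2n}$. The weights $j^{-2n}$ sum to at most $2$ for each of the two chains, which proves the bound. $\square$
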